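\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\Sg}{\mathcal{S}}

\title{Bayesian Matrix Denoising Matches the Best\\ Singular Value Shrinkage in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy matrix is usually cleaned by shrinking its singular values, and the right amount of shrinkage depends on the unknown signal.
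We prove that one explicit prior removes the need for tuning.
It has a random rank, uniformly distributed singular vectors and independent half-Cauchy singular values.
For every $n\times m$ signal with $n\le m$ and $m$ large, observed in standard Gaussian noise, the risk of the posterior mean is at most $(1+m^{-c})R^\circ+2m^{-3}$, where $c>0$ is an absolute constant.
Here $R^\circ$ is the risk of an oracle that chooses each shrunken singular value after seeing the ground truth.
Nothing is assumed about the rank, spectrum, magnitude or aspect ratio of the signal.
The estimator is admissible, and it is asymptotically minimax with the exact constant over all orthogonally invariant classes at once.
By contrast, the nuclear norm prior with a learned penalty is no better than the raw data on strong rank one signals.
\end{abstract}

\section{Introduction}

An astronomer stacks exposures of a faint galaxy;
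a geneticist looks for shared ancestry in a table of genotypes;
an economist extracts common factors from a panel of prices.
Each will compute a singular value decomposition and must then decide how much of every component to keep.
None has a clean copy of the data against which to check that decision.

The basic model for this task is
\begin{equation}\label{eq:model}
Y=\Theta+Z\in\R^{n\times m},\qquad Z_{ij}\ \text{iid}\ N(0,1).
\end{equation}
An estimator $\delta$ is judged by its risk $R(\delta,\Theta)=\E\|\delta(Y)-\Theta\|^2$ in the Frobenius norm.
Write the singular value decomposition as $Y=\sum_i y_iu_iv_i^\top$.
Rank truncation, nuclear norm penalization and weighted nuclear norm penalization all return a matrix of the form $\sum_i d_iu_iv_i^\top$.
So does the posterior mean under any orthogonally invariant prior.
However these methods are tuned, even with access to $\Theta$, their risk is at least
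\begin{equation}\label{eq:oracle}
R^\circ(\Theta)=\E\min_{d}\Big\|\sum_i d_iu_iv_i^\top-\Theta\Big\|^2 .
\end{equation}
We call $R^\circ$ the \emph{hindsight risk}.

Segert and Wycoff (2025) studied the nuclear norm distribution (NND), whose density is proportional to $e^{-\lambda\|X\|_*}$, so that $\lambda$ could be learned from the data.
In their experiments the learned penalty did as well as the best penalty on a grid, selected using the ground truth.
This raises a general question.
Can a Bayesian procedure with nothing to tune be guaranteed to match a procedure tuned on the ground truth, whatever the signal?

We show that it can, and against the full benchmark \eqref{eq:oracle}.
The prior is suggested by an observation in the same article.
The NND had been described as having exponential singular values, but Segert and Wycoff point out that its singular values repel one another through the Jacobian of the singular value decomposition.
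We remove this repulsion from the prior.
The Jacobian remains in the law of the data, and we show that it nearly determines the posterior mean of any invariant prior under which the data are not too surprising.

\section{Background}

We review optimal shrinkage and Bayesian low rank inference, with attention to what is assumed about the signal.

For fixed rank and proportionally growing dimensions, the optimal shrinkage rule was found by Shabalin and Nobel (2013) and Gavish and Donoho (2017).
For rank proportional to the dimension, the optimal rule involves the Hilbert transform of the limiting spectrum (Bun et al., 2016; Troiani et al., 2022; Semerjian, 2024).
Pourkamali, Barbier and Macris (2024) study ranks between these regimes.
These works fix an asymptotic regime for the signal and derive a rule for it.
Matsuda (2022) proves an oracle inequality for the Efron--Morris estimator that holds for all signals, but its benchmark is the best linear rule.
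We know of no earlier estimator, Bayesian or otherwise, that has been shown to attain \eqref{eq:oracle} up to a factor $1+o(1)$ uniformly in the signal.

Our prior belongs to the family of Hoff (2007), who averages over the rank with uniform singular vectors.
Priors without eigenvalue repulsion were advocated for covariance matrices by Yang and Berger (1994).
Frequentist guarantees for Bayesian low rank methods typically give a rate, up to constants or logarithms, for a tempered posterior (Mai and Alquier, 2015; Dalalyan, Grappin and Paris, 2018).
Tolbert (2026) gives sampling guarantees for a nuclear norm posterior.

Our question is a matrix form of the compound decision problem of Robbins (1951), with rotations in place of permutations.
For vectors, Datta (1991) proved asymptotic optimality of hierarchical Bayes rules on compact parameter sets, and Jiang and Zhang (2009) obtained oracle inequalities for an empirical Bayes rule.
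The best equivariant rule is a Bayes rule for the uniform prior on an orbit.
This viewpoint is developed by Weinstein (2021) for permutations and by Yekutieli et al.\ (2026) for covariance matrices.

\section{Theoretical Analysis}

Throughout, $1\le n\le m$ and $p=nm$, and $m$ exceeds a sufficiently large absolute constant $m_0$.
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.
The ordered singular values of a matrix $X$ form the vector $s(X)$, and $s=s(\Theta)$.
We often use Mirsky's inequality $\|s(X)-s(X')\|\le\|X-X'\|$.
The $n\times m$ matrix with diagonal $y\in\R^n$ is $D(y)$, and $\varphi$ is the density of $Z$.
A prior is \emph{invariant} if it is preserved by $X\mapsto UXV^\top$ for all $U\in O(n)$ and $V\in O(m)$.

\subsection{Basic Properties}

The posterior mean $\delta_\Pi$ of an invariant prior $\Pi$ is equivariant, meaning that $\delta_\Pi(UYV^\top)=U\delta_\Pi(Y)V^\top$.
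It is therefore determined by its values at diagonal matrices.

\begin{proposition}\label{prop:basic}
Let $\Pi$ be an invariant prior and let $f$ be the marginal density of the data under $\Pi$.
Draw $X$ from the posterior given $Y=D(y)$, and put $x_i=X_{ii}$.
\begin{enumerate}
\item We have $\delta_\Pi(D(y))=D(b)$, where $b=b(y)$ is the gradient of the convex function $y\mapsto\log f(D(y))+\|y\|^2/2$.
\item If $y_1\ge\dots\ge y_n\ge0$, then $b_i=\E\big[|x_i|\tanh(y_i|x_i|)\big]$, and $|x_i|$ is stochastically nonincreasing in $i$. In particular $b_1\ge\dots\ge b_n\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Changing the sign of column $j$, together with row $j$ when $j\le n$, fixes $D(y)$.
Hence the off-diagonal entries of the posterior mean vanish.
Up to a constant, the function in part 1 is $\log\int e^{\langle y,x\rangle-\|X\|^2/2}\,\Pi(dX)$, which is convex with gradient $\E x$.

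Under $e^{-\|X\|^2/2}\Pi(dX)$ the vector $x$ is invariant under signed permutations.
Summing over signs gives the formula for $b_i$.
It also shows that $(|x_i|)_i$ has posterior density proportional to $\prod_i\cosh(y_i|x_i|)$ with respect to an exchangeable measure.
For $i<j$ the ratio $\cosh(y_it)/\cosh(y_jt)$ is nondecreasing in $t\ge0$.
Symmetrizing in $i$ and $j$ now gives $\E[F(|x_i|)-F(|x_j|)]\ge0$ for nondecreasing $F$.
\end{proof}

Let $\Pi_\Theta$ be the uniform distribution on the orbit $\{U\Theta V^\top\}$.
Denote its marginal density by $f_\Theta$, its posterior mean by $\delta^*$, and its Bayes risk by $R^*=R^*(\Theta)$.
An equivariant estimator has constant risk on the orbit.
So for every invariant $\Pi$,
\begin{equation}\label{eq:order}
R^\circ(\Theta)\le R^*(\Theta)=R(\delta^*,\Theta)\le R(\delta_\Pi,\Theta).
\end{equation}
The minimum in \eqref{eq:oracle} is attained at $\xi_i=u_i^\top\Theta v_i$, and by Pythagoras
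\begin{equation}\label{eq:pyth}
R(\delta_\Pi,\Theta)=R^\circ(\Theta)+\E\|b(y)-\xi\|^2 .
\end{equation}
We also need a lower bound on $R^*$, which is proved in Appendix \ref{app:small}.

\begin{proposition}\label{prop:size}
Let $\Sg=\sum_i\min(s_i^2,m)$. Then $\Sg\lesssim R^*(\Theta)+m^{-7}$.
\end{proposition}

\subsection{The Independent Spectrum Prior}

\begin{definition}\label{def:prior}
Let $(w_0,\dots,w_n)$ be a probability vector with all $w_k\ge m^{-10}$.
Draw a rank $K$ with $P(K=k)=w_k$.
Draw $\sigma_1,\dots,\sigma_K$ independently from the density $2/(\pi(1+\sigma^2))$ on $(0,\infty)$, and set $\sigma_i=0$ for $i>K$.
The \emph{independent spectrum prior} is the law of $UD(\sigma)V^\top$, where $U$ and $V$ are independent Haar orthogonal matrices.
The \emph{default weights} are $w_k=m^{-10}$ for $k\ge1$.
\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
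Let $\delta$ be the posterior mean under an independent spectrum prior.
For all $m\ge m_0$, all $n\le m$ and all $\Theta\in\R^{n\times m}$,
\begin{equation*}
R(\delta,\Theta)\le(1+m^{-1/150})\,R^\circ(\Theta)+m^{-1/150}\sqrt{nm\log(1/w_0)}+m^{-3}.
\end{equation*}
In particular, with the default weights,
\begin{equation}\label{eq:main}
R(\delta,\Theta)\le(1+m^{-1/150})\,R^\circ(\Theta)+2m^{-3}.
\end{equation}
\end{theorem}

Some additive term is necessary, because $R^\circ(0)=0$.
By \eqref{eq:order}, \eqref{eq:main} and Proposition \ref{prop:size}, we have $\Sg\lesssim R^\circ+m^{-3}$.
Hence $R(\delta,\Theta)/R^\circ(\Theta)\to1$ uniformly over $\|\Theta\|\ge1/m$ with the default weights.
With a uniform prior on the rank, the same holds uniformly over $\|\Theta\|^2\ge\sqrt{nm}$, the scale at which a rank one signal becomes detectable.

We have not optimized the exponent $1/150$, but no estimator satisfies \eqref{eq:main} with an exponent above $1$.
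Indeed, if $\Theta$ has iid standard normal entries, then $\Theta\mid Y\sim N(Y/2,I/2)$.
Every estimator then has average risk at least $nm/2$, while $R^\circ$ has average $(nm-n)/2$.

\begin{corollary}
With the default weights, $\delta$ is admissible.
For every invariant set $\mathcal C$ and every invariant prior $\Pi'$,
\begin{align*}
\sup_{\Theta\in\mathcal C}R(\delta,\Theta)&\le(1+m^{-1/150})\inf_{\delta'}\sup_{\Theta\in\mathcal C}R(\delta',\Theta)+2m^{-3},\\
\int R(\delta,\Theta)\,\Pi'(d\Theta)&\le(1+m^{-1/150})\inf_{\delta'}\int R(\delta',\Theta)\,\Pi'(d\Theta)+2m^{-3},
\end{align*}
where the infima run over all estimators.
\end{corollary}
\begin{proof}
The prior is proper and its Bayes risk is at most $nm$, so $\delta$ is the unique Bayes rule and is admissible.
The average risk of any $\delta'$ over the orbit of $\Theta$ is at least $R^*(\Theta)\ge R^\circ(\Theta)$.
Now apply \eqref{eq:main}.
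\end{proof}

The first inequality covers every rank constraint and every Schatten ball.
The second shows that almost nothing is lost even when the signal really is drawn from an NND, or is a product of Gaussian factors, with known parameters.

\subsection{Excess Risk of an Invariant Prior}

Theorem \ref{thm:main} follows from a bound valid for all invariant priors.
The prior enters this bound through one number, a Kullback--Leibler divergence between marginals.
To accommodate arbitrarily large signals, we first localize the marginal $f$ of $\Pi$.
Put $\kappa=m^{-10}$ and define
\begin{equation}\label{eq:H}
\tilde f(Y)=N^{-1}f(Y)\,e^{-\kappa\|s(Y)-s\|},\qquad H=\KL(f_\Theta\,\|\,\tilde f),
\end{equation}
where $N\le1$ makes $\tilde f$ a probability density.
The localization is used only in the analysis.

\begin{theorem}\label{thm:general}
For every invariant prior $\Pi$ and every $\Theta$,
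\begin{equation*}
R(\delta_\Pi,\Theta)-R^\circ(\Theta)\lesssim m^{-1/120}\big(R^*(\Theta)+\sqrt{pH}\big)+m^{7/40}H+m^{-5}.
\end{equation*}
\end{theorem}

The proof is in Appendix \ref{app:general}.
Its starting point is easiest to see for a $1\times1$ matrix.
There, Proposition \ref{prop:basic} gives
\[
f(y+u)\ge f(y)\exp\{u(b-y)-u^2/2\}.
\]
If $b$ were far from $y$, then $f$ would be much larger at $y+u$ than at $y$ for a suitable $u$.
Since $f$ integrates to one, this can happen only at points $y$ that are unlikely under $f$.
This is the mechanism behind the score bounds of Jiang and Zhang (2009).

For matrices, the singular values have density proportional to $f(D(y))J(y)$, where
\begin{equation}\label{eq:J}
J(y)=\prod_i|y_i|^{m-n}\prod_{i<j}|y_i^2-y_j^2|
\end{equation}
(see Segert and Wycoff, 2025, Proposition 3.4).
We shift a few singular values by $u$ under the prior, and by $-u$ under the truth.
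The first order effects of $J$ cancel, leaving $\langle u,b-\xi\rangle$ and a second difference of $\log J$.
A suitable random shift length expresses this second difference through the smoothed spectral density of $Y$, which is H\"older continuous.
It follows that almost all coordinates of $b-\xi$ are much smaller than $\sqrt m$.
A dilation of the spectrum then controls the sum of these small errors.

\subsection{Divergence of the Independent Spectrum Prior}

The prior can explain any signal by describing all $n$ of its singular values.
It can also ignore the singular values that are too weak to detect.
These options give the following two bounds, proved in Appendix \ref{app:kl}.

\begin{proposition}\label{prop:kl}
For an independent spectrum prior and every $\Theta$,
\begin{equation*}
H\lesssim n\log m\qquad\text{and}\qquad H\lesssim\frac{\Sg^2\log m}{p}+\log(1/w_0)+m^{-9}.
\end{equation*}
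With the default weights, also $H\lesssim\operatorname{rank}(\Theta)\log m+m^{-9}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q=R^*+\sqrt{p\log(1/w_0)}+m^{-3}$.
Propositions \ref{prop:size} and \ref{prop:kl} give $\sqrt{pH}\lesssim Q\sqrt{\log m}$.
They also give $H=\sqrt{H/p}\,\sqrt{pH}\lesssim Q\,m^{-1/2}\log m$.
By Theorem \ref{thm:general},
\begin{equation}\label{eq:excess}
R(\delta,\Theta)-R^\circ(\Theta)\lesssim m^{-1/120}\sqrt{\log m}\;Q .
\end{equation}
The right side is finite, since $R^*\le p$.
Use $R^*\le R(\delta,\Theta)$ and rearrange, taking $m_0$ large.
For the default weights $\log(1/w_0)\le2m^{-9}$, which yields \eqref{eq:main}.
\end{proof}

\section{Simulation and Bayesian Inference}

We now turn from the posterior mean to the rest of the posterior, and compare with the hierarchical NND.

\subsection{The Posterior and Its Calibration}

Given $K$, $U$ and $V$, the nonzero $\sigma_i$ are independent under the posterior, with densities proportional to
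\[
(1+\sigma_i^2)^{-1}\exp\{-(\sigma_i-(U^\top YV)_{ii})^2/2\},\qquad\sigma_i>0 .
\]
The conditionals of $U$ and $V$ are matrix von Mises--Fisher, as for the NND.
Hoff (2007) describes rank updates for priors of this form.

The posterior also reports its own error.
The next result, proved in Appendix \ref{app:cal}, compares this report with the actual risk.

\begin{theorem}\label{thm:cal}
With the default weights, for every $\Theta$ of rank $r$,
\begin{equation*}
\big|\E\tr\Cov(X\mid Y)-R(\delta,\Theta)\big|\lesssim m^{-1/300}R(\delta,\Theta)+\sqrt{nmr\log m}+m^{-3}.
\end{equation*}
\end{theorem}

For example, suppose that the $r$ nonzero singular values are at least $\sqrt m$.
Then $R(\delta,\Theta)\gtrsim rm$, so the expected posterior variance is asymptotic to the risk whenever $r\gg(n/m)\log m$.

\subsection{Learning $\lambda$ in the Nuclear Norm Prior}

No analogue of Theorem \ref{thm:main} holds for the NND with the usual hyperpriors.
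Rank $r$ truncation shows that $R^\circ(\Theta)\le8r\,\E\|Z\|_\op^2\lesssim rm$ for signals of rank $r$.
By the following proposition, learning $\lambda$ can lose a factor of order $n$ at rank one.

\begin{proposition}
In model \eqref{eq:model}, let $\delta_{\mathrm{NND}}$ be the posterior mean under the NND with a hyperprior on $\lambda$.
Assume that $P(t\le\lambda\le2t)\ge t^A$ for some $A$ and all small $t$, as holds for Gamma and half-Cauchy hyperpriors.
Then for every $\Theta\ne0$,
\[
\liminf_{T\to\infty}R(\delta_{\mathrm{NND}},T\Theta)\ge nm .
\]
\end{proposition}
\begin{proof}
Fix $n$, $m$ and $\epsilon>0$, and let $\|Y\|\to\infty$.
The NND density is a constant times $\lambda^pe^{-\lambda\|X\|_*}$.
Restricting to $\lambda\asymp1/\|Y\|$ shows that the marginal $f(Y)$ is at least a negative power of $\|Y\|$.
Uniformly over $\lambda>\epsilon$, the prior probability of $\|X\|\ge\|Y\|/2$ is exponentially small in $\|Y\|$.
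Hence so is the prior expectation of $\|X-Y\|\varphi(Y-X)$, and these $\lambda$ contribute $o(1)$ to $\delta_{\mathrm{NND}}(Y)-Y$.
For $\lambda\le\epsilon$, integration by parts gives $\|\E[X\mid Y,\lambda]-Y\|\le\epsilon\sqrt n$, because $\|\cdot\|_*$ is $\sqrt n$-Lipschitz.
Thus $\delta_{\mathrm{NND}}(Y)-Y\to0$, and Fatou's lemma completes the proof.
\end{proof}

\section{Discussion}

In Gaussian matrix denoising, tuning on the ground truth has no first order advantage over an ordinary Bayesian analysis.
One prior covers fixed, intermediate and full rank, including signals at the detection threshold.
It does not need a hyperprior on the shape of the spectrum.
Describing all $n$ singular values costs only $O(n\log m)$ in divergence, while each strong component costs order $m$ in risk.

Our bounds are asymptotic in character, and the value of $m_0$ implicit in the proof is far beyond practical sizes.
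The best exponent in \eqref{eq:main} lies between $1/150$ and $1$ and is unknown.
We have assumed a known noise level and a fully observed matrix.
Missing entries break the rotational symmetry on which the proof rests.
We have also made no claim about the mixing time of a sampler for this posterior.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

A. R. Barron (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}.

P. Biane (1997). On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46.

J. Bun, R. Allez, J.-P. Bouchaud and M. Potters (2016). Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inf. Theory} 62.

A. S. Dalalyan, E. Grappin and Q. Paris (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} 46.

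S. Datta (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. \emph{Ann. Statist.} 19.

K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I.

R. B. Dozier and J. W. Silverstein (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98.

M. Gavish and D. L. Donoho (2017). Optimal shrinkage of singular values. \emph{IEEE Trans. Inf. Theory} 63.

P. D. Hoff (2007). Model averaging and dimension selection for the singular value decomposition. \emph{J. Amer. Statist. Assoc.} 102.

W. Jiang and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.

K. Johansson (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91.

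S. Karlin and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10.

T. T. Mai and P. Alquier (2015). A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. \emph{Electron. J. Stat.} 9.

T. Matsuda (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

M. D. Perlman and I. Olkin (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. \emph{Ann. Statist.} 8.

F. Pourkamali, J. Barbier and N. Macris (2024). Matrix inference in growing rank regimes. \emph{IEEE Trans. Inf. Theory} 70.

H. Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Proc. Second Berkeley Symposium}.

S. Segert and N. Wycoff (2025). A probabilistic basis for low-rank matrix learning. arXiv:2510.05447.

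G. Semerjian (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.

A. A. Shabalin and A. B. Nobel (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{J. Multivariate Anal.} 118.

C. Tolbert (2026). Nuclear norm-regularized Bayesian matrix completion. arXiv:2609.30078.

E. Troiani, V. Erba, F. Krzakala, A. Maillard and L. Zdeborov\'a (2022). Optimal denoising of rotationally invariant rectangular matrices. In \emph{Mathematical and Scientific Machine Learning}.

J. A. Tropp (2012). A comparison principle for functions of a uniformly random subspace. \emph{Probab. Theory Related Fields} 153.

A. Weinstein (2021). On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250.

R. Yang and J. O. Berger (1994). Estimation of a covariance matrix using the reference prior. \emph{Ann. Statist.} 22.

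D. Yekutieli, D. Xiang, J. Wallin and M. Bogdan (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
\par}

\appendix

\section{Divergence Bound Proof}\label{app:kl}

Set $s_{n+1}=0$.
Call $k\in\{0,\dots,n\}$ \emph{allowed} if $s_{k+1}=0$, or if $k\le n/2$ and $s_{k+1}^2\le\sqrt p/10$.
We claim that every allowed $k$ satisfies
\begin{equation}\label{eq:klk}
H\le\log(1/w_k)+Ck\log m+\frac{36}{p}\Big(\sum_{i>k}s_i^2\Big)^2+m^{-9}.
\end{equation}
This implies Proposition \ref{prop:kl}.
The first and last bounds there follow by taking $k=n$ and $k=\operatorname{rank}\Theta$.
For the second, let $\ell=\#\{i:s_i^2>\sqrt p/10\}$.
Since $\sqrt p\le m$, we have $\ell\le10\Sg/\sqrt p$ and $\sum_{i>\ell}s_i^2\le\Sg$.
Take $k=\ell$ if $\ell\le n/2$, and $k=n$ otherwise.
Then $k\le2\ell^2\lesssim\Sg^2/p$, and $\log(1/w_k)\le10k\log m$ if $k\ge1$.

To prove \eqref{eq:klk}, note that \eqref{eq:H} and Mirsky's inequality give
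\begin{equation}\label{eq:Hsplit}
H\le\KL(f_\Theta\|f)+\log N+\kappa\,\E\|Z\|,\qquad\kappa\,\E\|Z\|\le m^{-9}.
\end{equation}

\paragraph{Weak singular values.}
Let $W$ be the $(n-k)\times(m-k)$ diagonal matrix with entries $s_{k+1},\dots,s_n$.
Let $f_W$ be its orbit marginal in those dimensions.
We show that $\KL(f_W\|\varphi)\le36\|W\|^4/p$.
We may assume $W\ne0$, so that $k\le n/2$.
For independent Haar matrices $U$ and $V$,
\[
\KL(f_W\|\varphi)\le\log\int\frac{f_W^2}{\varphi}=\log\E\exp\sum_{k<i,j\le n}s_is_jU_{ij}V_{ij}.
\]
We compare with Gaussian matrices, as in Tropp (2012).
If $G$ is a $d\times d$ standard Gaussian matrix, its polar factor $U$ is Haar, and $\E[G\mid U]=c_dU$ with $c_d=\E\|G\|_*/d$.
Since $\E\|G\|^2=d^2$ and $\E\tr(GG^\top)^2\le3d^3$, H\"older's inequality gives $c_d^2\ge d/3$.
Thus $c_{n-k}^2c_{m-k}^2\ge p/36$.
Apply Jensen's inequality, and then $\E e^{tgg'}=(1-t^2)^{-1/2}$ for independent standard normals $g,g'$.
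This gives
\[
\KL(f_W\|\varphi)\le-\frac12\sum_{i,j>k}\log\Big(1-\frac{36s_i^2s_j^2}{p}\Big)\le\frac{36\|W\|^4}{p},
\]
where the last step uses $36s_i^2s_j^2/p\le0.36$.

\paragraph{Strong singular values.}
We use the prior mass argument of Barron (1987).
The event that $K=k$ and $\sigma_i\in[s_i,s_i+1]$ for all $i\le k$ has prior probability at least $w_k\prod_{i\le k}(5(1+s_i^2))^{-1}$.
Fix $\sigma$ in this event.
Then $f_\Theta$ and $f_{D(\sigma)}$ are obtained by randomly rotating
\[
\big(\operatorname{diag}(s_1,\dots,s_k)\oplus UWV^\top\big)+Z\qquad\text{and}\qquad D(\sigma)+Z .
\]
By data processing and the independence of the blocks,
$\KL(f_\Theta\|f_{D(\sigma)})\le k/2+36\|W\|^4/p$.
Restricting the prior to the event and using convexity of the divergence, we get
\begin{equation}\label{eq:mass}
\KL(f_\Theta\|f)\le\log(1/w_k)+Ck+\sum_{i\le k}\log(1+s_i^2)+36\|W\|^4/p .
\end{equation}

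\paragraph{Localization.}
For $k=0$ we use $N\le1$.
For $k\ge1$, Mirsky's inequality gives
\[
N\le\E e^{\kappa\|Z\|}\;\E e^{-\kappa\|s(D(\sigma))-s\|}
\le2\sum_\iota\E\prod_{i\le k}e^{-(\kappa/n)|\sigma_{\iota(i)}-s_i|}.
\]
Here $\sigma$ is drawn from the prior, and $\iota$ ranges over the at most $n^k$ injections of $\{1,\dots,k\}$ into $\{1,\dots,n\}$.
Given $K$, the $\sigma_j$ are independent, and each is zero or half-Cauchy.
In either case, the inequality $1+s_i^2\le2(1+\sigma_j^2)(1+(\sigma_j-s_i)^2)$ gives
\[
(1+s_i^2)\,\E\big[e^{-(\kappa/n)|\sigma_j-s_i|}\mid K\big]\lesssim(n/\kappa)^3 .
\]
Therefore $\log N\le Ck\log m-\sum_{i\le k}\log(1+s_i^2)$.
The last sum cancels the one in \eqref{eq:mass}, and \eqref{eq:Hsplit} yields \eqref{eq:klk}. \qed

\section{Spectrum of the Observed Matrix}\label{app:spec}

In this appendix $y=s(Y)$. Put
\[
\gamma=m^{-1/40},\quad\nu=\frac{m-n}{m},\quad n'=\lceil n/2\rceil,\quad\tilde y=\frac{y}{\sqrt m},\quad
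g(z)=\frac1{2m}\sum_{j=1}^n\Big(\frac1{z-\tilde y_j}+\frac1{z+\tilde y_j}\Big).
\]

\begin{lemma}\label{lem:good}
For every $\Theta$, with probability at least $1-m^{-20}$ all of the following hold.
\begin{enumerate}
\item[(a)] $\|Z\|_\op\le3\sqrt m$.
\item[(b)] $\tilde y_{n'}\ge1/4$. If $\nu>\gamma^2$, then also $\tilde y_n\ge\nu/4$.
\item[(c)] $|g'(z)|\lesssim(1+\nu/|z|^2)^{1/3}\,t^{-2/3}$ for all $z=\tilde y_j+\mathrm it$ with $j\le n$ and $\gamma^7\le t\le1$.
\end{enumerate}
\end{lemma}

We denote this event by $\Gd$.
Part (c) is a finite sample, rectangular version of the $1/3$-H\"older bound of Biane (1997).
The approximate equation used to prove it is that of Dozier and Silverstein (2007).

\subsection{Extreme and Middle Singular Values}

For $j\le m$, all singular values of a $j\times m$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
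This gives (a).
Applied to the first $n'$ rows and to all $n$ rows, it also gives (b) when $\Theta=0$.
For the second claim of (b) we use $1-\sqrt{n/m}\ge\nu/2$ and $m\nu^2\ge m^{9/10}$.

To pass to general $\Theta$ we follow Perlman and Olkin (1980).
When $\Theta=0$, the density of $y$ is proportional to $J(y)e^{-\|y\|^2/2}$ on the lattice $y_1>\dots>y_n>0$.
The mixed second derivatives of its logarithm are nonnegative.
By the FKG inequality for such densities (Karlin and Rinott, 1980), nondecreasing functions of $y$ are nonnegatively correlated.
The likelihood ratio for $\Theta$ is proportional to $\int\prod_i\cosh(y_iX_{ii})\,\Pi_\Theta(dX)$, which is nondecreasing.
So the increasing event (b) is at least as likely under $\Theta$ as under $0$.

\subsection{Regularity of the Smoothed Density}

We may assume $\Theta=D(s)$.
Let $\mathcal T$ and $\mathcal Z$ be the symmetric $(n+m)\times(n+m)$ matrices with zero diagonal blocks and upper right blocks $\Theta/\sqrt m$ and $Z/\sqrt m$.
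Let $P_1$ and $P_2$ project onto the first $n$ and the last $m$ coordinates.
For $t=\im z\in(0,2]$, put $G=(z-\mathcal T-\mathcal Z)^{-1}$.
Then $\|G\|_\op\le1/t$, $\tr(P_1G)/m=g$ and $\tr(P_2G)/m=g+\nu/z$.
Gaussian integration by parts gives
\[
\E[\mathcal ZG]=\E\Big[\Big((g+\nu/z)P_1+gP_2+\tfrac1m(P_1GP_2+P_2GP_1)\Big)G\Big].
\]
By Mirsky's inequality, $g$ and $g'$ are Lipschitz functions of $Z$, with constants $1/(mt^2)$ and $2/(mt^3)$.
Writing $\bar g=\E g$, we therefore have $\E|g-\bar g|\lesssim1/(mt^2)$.
Define
\[
\omega_2=z-\bar g,\qquad\omega_1=\omega_2-\nu/z,\qquad\text{so that}\quad\im\omega_1\ge\im\omega_2\ge t .
\]
Then $(\omega_1P_1+\omega_2P_2-\mathcal T)\,\E G$ differs from the identity by $O(1/(mt^3))$ in operator norm.
The inverse of $\omega_1P_1+\omega_2P_2-\mathcal T$ has norm at most $1/t$.
For $j\le n$, its $j$th row comes from a $2\times2$ block, with diagonal and off-diagonal entries
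\[
\alpha_j=\frac{\omega_2}{\omega_1\omega_2-s_j^2/m},\qquad\beta_j=\frac{s_j/\sqrt m}{\omega_1\omega_2-s_j^2/m}.
\]
Taking the trace against $P_1$ gives
\begin{equation}\label{eq:dyson}
\omega_2=z-\frac1m\sum_j\alpha_j-e(z),\qquad|e(z)|\lesssim\frac1{mt^4},
\end{equation}
with $e$ analytic.
For $\gamma^7\le t\le1$ we have $mt^5\ge m^{1/8}$.
Hence $|e|\le t/2$, and $|e'|\le1$ by Cauchy's estimate.

The resolvent identities for the $2\times2$ blocks read
\[
-\im\alpha_j=|\alpha_j|^2\im\omega_1+|\beta_j|^2\im\omega_2,\qquad
-\alpha_j'=\alpha_j^2\omega_1'+\beta_j^2\omega_2' .
\]
The imaginary part of \eqref{eq:dyson} therefore gives $\frac1m\sum_j(|\alpha_j|^2+|\beta_j|^2)\le1$.
Its derivative gives
\begin{equation}\label{eq:deriv}
\omega_2'\Big(1-\frac1m\sum_j(\alpha_j^2+\beta_j^2)\Big)=1-e'+\frac{\nu}{z^2}\cdot\frac1m\sum_j\alpha_j^2 .
\end{equation}

Let $\rho=|\im\bar g|$ and $M=1+\nu/|z|^2$.
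Since $\bar g$ is the Stieltjes transform of a positive measure, $|\bar g'|\le\rho/t$.
If $\rho\le(Mt)^{1/3}$, this is at most $M^{1/3}t^{-2/3}$.
Otherwise $\rho\ge t\ge2|e|$, and the bracket in \eqref{eq:deriv} has real part at least
\[
\frac2m\sum_j(\im\alpha_j)^2\ge2\Big(\frac1m\sum_j\im\alpha_j\Big)^2\ge\frac{\rho^2}{2}.
\]
The right side of \eqref{eq:deriv} has modulus at most $2M$, so $|\bar g'|\le1+4M/\rho^2$.
In both cases $|\bar g'|\le5M^{1/3}t^{-2/3}$.

At each fixed $z$, Gaussian concentration gives $|g'-\bar g'|\le1$ except with probability $Ce^{-cm^2t^6}$, and $m^2t^6\ge m^{19/20}$.
Also $|g''|,|\bar g''|\le2/t^3$.
Under (a), each $\tilde y_j$ lies within $3$ of $s_j/\sqrt m$.
A union bound over a net of polynomial size in these $n$ rectangles proves (c). \qed

\section{Excess Risk Proof}\label{app:general}

We prove Theorem \ref{thm:general}, assuming as we may that $H<\infty$.
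Draw the signal from $\Pi_\Theta$, which changes none of the risks, and rotate to the singular vectors of the data.
Assign the order and the signs of the singular values at random.
By \eqref{eq:J}, the rotated signal $X$ and the vector $y\in\R^n$ then have joint law
\begin{equation}\label{eq:joint}
c_{n,m}\,J(y)\,\varphi(D(y)-X)\,\Pi_\Theta(dX)\,dy .
\end{equation}
Expectations refer to this law.
The vector $\xi$ is the diagonal of $X$, and we put $\Delta=b(y)-\xi$.
By \eqref{eq:pyth} we must bound $\E\|\Delta\|^2$.
Note that $|y_i-\xi_i|\le\|Z\|_\op$.
Statements about individual indices use the signed permutation that makes $y_1>\dots>y_n>0$.

Let $q(y)=c_{n,m}J(y)\tilde f(D(y))$, a probability density on $\R^n$.
The law of $y$ has divergence $H$ from $q$.
The Donsker--Varadhan inequality therefore gives
\begin{equation}\label{eq:dv}
\E F(y)\le H+\log\int e^Fq .
\end{equation}

\subsection{Shifting the Singular Values}

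We use changes of variables in $y$, a device familiar from Johansson (1998).
For $u\in\R^n$ define
\begin{align*}
A(u)&=\langle u,\xi-y\rangle-\tfrac12\|u\|^2+\log\frac{J(y+u)}{J(y)},\\
B(u)&=\langle u,b-y\rangle-\tfrac12\|u\|^2-\kappa\|u\|+\log\frac{J(y+u)}{J(y)}.
\end{align*}
Then $e^{A(u)}$ is the ratio of the density \eqref{eq:joint} at $y+u$ and at $y$.
By Proposition \ref{prop:basic} and Mirsky's inequality, $e^{B(u)}\le q(y+u)/q(y)$.
Hence for fixed $u$,
\begin{equation}\label{eq:exp}
\E e^{A(u)}=1,\qquad\int e^{B(u)}q\le1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
B(u)+A(-u)=\langle u,\Delta\rangle-\|u\|^2-\kappa\|u\|+\log\frac{J(y+u)J(y-u)}{J(y)^2}.
\end{equation}

We average over the length of the shift.
Let $\tau>0$ have density $\frac4\pi(1+\tau^2)^{-2}$, so that $\E_\tau\tau=2/\pi$ and $\E_\tau\tau^2=1$.
For $\eta>0$ and $d\ne0$,
\begin{equation}\label{eq:kernel}
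\Lambda_\eta(d):=\E_\tau\log\Big|1-\frac{\tau^2\eta^2}{d^2}\Big|
=\log\Big(1+\frac{\eta^2}{d^2}\Big)-\frac{2\eta^2}{d^2+\eta^2}\ \ge\ -\min\Big(1,\frac{2\eta^2}{d^2}\Big).
\end{equation}
To see the equality, let $C_\eta$ be the Cauchy density of scale $\eta$.
The symmetrized density of $\tau\eta$ is $C_\eta-\eta\,\partial_\eta C_\eta$, and $\int\log|d-x|\,C_\eta(x)\,dx=\frac12\log(d^2+\eta^2)$.

By Jensen's inequality, $\bar A(u)=\E_\tau A(\tau u)$ and $\bar B(u)=\E_\tau B(\tau u)$ satisfy \eqref{eq:exp} as upper bounds.
Consider all $u=\eta v$ with $\eta\in\{1,2,4,\dots\}$ and nonzero $v\in\{0,\pm1\}^n$.
Give $u$ the weight $\pi_u=\eta^{-1}m^{-12\|v\|^2}$.
These weights sum to at most $m^{-10}$.
Define
\[
L=\log\Big(1+\sum_u\pi_ue^{\bar B(u)}\Big)+\log\Big(1+\sum_u\pi_ue^{\bar A(-u)}\Big)\ge0 .
\]
By \eqref{eq:dv} and Jensen's inequality,
\begin{equation}\label{eq:EL}
\E L\le H+2m^{-10}.
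\end{equation}
We have $\bar B(u)+\bar A(-u)\le L+2\log(1/\pi_u)$ for all these $u$ simultaneously.

Given a set $S$ of $k\ge1$ indices, let $v_i\in\{\pm1\}$ be the sign of $\Delta_i$ for $i\in S$, and let $v_i=0$ elsewhere.
Averaging \eqref{eq:sum} over $\tau$ gives, for every such $S$ and $\eta$,
\begin{equation}\label{eq:master}
\frac{2\eta}{\pi}\sum_{i\in S}|\Delta_i|\le L+3k\eta^2+24k\log m-\Gamma,\qquad
\Gamma=\sum_{\ell:\,\ell(v)\ne0}\Lambda_\eta\Big(\frac{\ell(y)}{\ell(v)}\Big).
\end{equation}
Here $\ell$ runs over the linear factors $y_i\pm y_j$ and $y_i$ of $J$, with multiplicity.

\subsection{Large Errors}

\begin{lemma}\label{lem:large}
There are absolute constants $C_1,C_2\ge1$ such that, with $\epsilon=C_2\gamma^{1/3}$,
\begin{align}
\sum_{i:\,\Delta_i^2>C_1m}\Delta_i^2&\lesssim L\log m&&\text{almost surely},\label{eq:crude}\\
\sum_{i:\,|\Delta_i|>2\epsilon\sqrt m}\Delta_i^2&\lesssim\gamma^{-7}L&&\text{on }\Gd .\label{eq:fine}
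\end{align}
\end{lemma}
\begin{proof}
The sum $\Gamma$ has at most $2km$ terms, so $\Gamma\ge-2km$ by \eqref{eq:kernel}.
Let $S$ index the $k$ largest values of $|\Delta_i|$, and take $\eta$ within a factor of two of $\sqrt{m+L/k}$.
Then \eqref{eq:master} shows that the $k$th largest $\Delta_i^2$ is at most $C(m+L/k)$.
If it exceeds $2Cm$, it is at most $2CL/k$.
Summing over $k$ gives \eqref{eq:crude}.

For \eqref{eq:fine}, choose the power of two $\eta$ so that $h=\eta/\sqrt m$ satisfies
\[
h\in(\gamma/2,\gamma]\quad\text{if }\nu\le\gamma^2,\qquad\qquad h\in(\gamma^3/2,\gamma^3]\quad\text{if }\nu>\gamma^2 .
\]
We have $\Lambda_\eta(d\sqrt m)=\Lambda_h(d)\ge\tilde\Lambda(d)$, where
\[
\tilde\Lambda(d)=\int_{\gamma^7}^h\frac{2t}{d^2+t^2}\,dt-\frac{2h^2}{d^2+h^2}\le\log m .
\]
At most $k^2$ factors of $J$ involve two indices of $S$, and each contributes at least $-1$ to $\Gamma$.
Thus
\begin{equation}\label{eq:Gamma}
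\Gamma\ge\sum_{i\in S}\Gamma_i-Ck^2\log m,\qquad
\Gamma_i=\sum_{j=1}^n\sum_\pm\tilde\Lambda(\tilde y_i\pm\tilde y_j)+m\nu\Lambda_h(\tilde y_i).
\end{equation}

Put $P(t)=-\im g(\tilde y_i+\mathrm it)$, which lies in $[0,1/t]$.
The double sum in $\Gamma_i$ equals
\[
4m\Big(\int_{\gamma^7}^h\big(P(t)-P(h)\big)\,dt-\gamma^7P(h)\Big).
\]
On $\Gd$, Lemma \ref{lem:good}(c) and \eqref{eq:kernel} therefore give
\[
-\frac{\Gamma_i}{m}\lesssim\int_0^h\Big(1+\frac{\nu}{\tilde y_i^2+t^2}\Big)^{1/3}t^{1/3}\,dt+\frac{\gamma^7}{h}+\nu\min\Big(1,\frac{h^2}{\tilde y_i^2}\Big).
\]
If $\nu\le\gamma^2$, the bracket is at most $2\gamma^2/t^2$, and the right side is $O(\gamma^{2/3}h^{2/3}+\gamma^2)$.
If $\nu>\gamma^2$, Lemma \ref{lem:good}(b) gives $\nu/\tilde y_i^2\le16\gamma^{-2}$, and the right side is $O(\gamma^{-2/3}h^{4/3}+\gamma^4)$.
In both cases it is $O(h\gamma^{1/3})$.

Insert this and \eqref{eq:Gamma} into \eqref{eq:master}, and divide by $\eta=h\sqrt m$.
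For $k\le\gamma^4m$ and a suitable $C_2$, we obtain
\[
\sum_{i\in S}|\Delta_i|\le\frac{CL}{h\sqrt m}+Ck\sqrt m\Big(h+\gamma^{1/3}+\frac{\gamma^4\log m}{h}\Big)
\le\frac{C'L}{\gamma^3\sqrt m}+k\epsilon\sqrt m .
\]
Split the indices with $|\Delta_i|>2\epsilon\sqrt m$ into $O(\gamma^{-4})$ sets of size at most $\gamma^4m$.
On each set the last term is at most half of the left side.
Hence the sum of $|\Delta_i|$ over all these indices is $O(\gamma^{-7}L/\sqrt m)$.
This bounds the contribution of the indices with $\Delta_i^2\le C_1m$, and \eqref{eq:crude} bounds the rest.
\end{proof}

\subsection{Small Errors}\label{app:small}

It remains to show that $\xi$ and $b$ carry little total mass when $R^*$ is small.
Let $\psi(x)=\min(\sqrt m\,x^2,|x|,\sqrt m)$ and $\Psi=\sum_i\psi(\xi_i)$.

\begin{lemma}\label{lem:xi}
$\sqrt m\,\E\Psi\lesssim R^*+m^{-7}$.
\end{lemma}
\begin{proof}
Let $a=\E[\xi\mid y]$, so that $\delta^*(D(y))=D(a)$.
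Set $y_j=a_j=0$ for $j>n$.
The derivative of $\delta^*$ is the posterior covariance under $\Pi_\Theta$.
For $i\le n$ and $i<j\le m$, let $\Omega=e_ie_j^\top-e_je_i^\top\in\R^{m\times m}$.
By equivariance, this covariance maps $D(y)\Omega$ to $D(a)\Omega$.
The directions $D(y)\Omega$ are mutually orthogonal, so
\[
R^*=\E\tr\Cov(X\mid y)\ge\E\sum_{i\le n}\sum_{j=i+1}^m\frac{y_ia_i+y_ja_j}{y_i^2+y_j^2}
\ge\frac m6\,\E\sum_{i\le n'}\frac{a_i}{y_i}
=\frac m6\,\E\sum_{i\le n'}\frac{|\xi_i|\tanh(y_i|\xi_i|)}{y_i}.
\]
Here we used Proposition \ref{prop:basic} for the prior $\Pi_\Theta$.
On $\Gd$, for $i\le n'$ we have $\sqrt m/4\le y_i\le|\xi_i|+3\sqrt m$.
Since $\tanh x\ge\min(x,1)/2$, the last summand is then at least $\psi(\xi_i)/(32\sqrt m)$.
Off $\Gd$ we use $\psi\le\sqrt m$.
Finally, the stochastic ordering in Proposition \ref{prop:basic} gives $\E\Psi\le2\,\E\sum_{i\le n'}\psi(\xi_i)$.
\end{proof}

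\begin{proof}[Proof of Proposition \ref{prop:size}]
By Mirsky's inequality, $\Sg\le2\|X-D(\xi)\|^2+2\sum_i\min(\xi_i^2,m)$.
The first term has expectation $2R^\circ\le2R^*$.
The second is at most $2\sqrt m\,\Psi$, and Lemma \ref{lem:xi} applies.
\end{proof}

To transfer this bound to $b$, we dilate the spectrum.
Let $\chi(y)$ be the vector $y$ with each coordinate clipped to $[-4\sqrt m,4\sqrt m]$.

\begin{lemma}\label{lem:dilate}
$|\E\langle\chi(y),\Delta\rangle|\lesssim\sqrt{pH}+H+m^{-9}$.
\end{lemma}
\begin{proof}
For $|t|\le1/2$, the map $y\mapsto y+t\chi(y)$ is a bi-Lipschitz bijection of $\R^n$.
Let $j_t(y)$ be the logarithm of its Jacobian determinant.
Changing variables gives
\[
\E e^{A(-t\chi(y))+j_{-t}}=1,\qquad\int e^{B(t\chi(y))+j_t}q\le1 .
\]
By Jensen's inequality and \eqref{eq:dv}, the sum of the two exponents has expectation at most $H$.

We evaluate this sum using \eqref{eq:sum}.
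Clipping is odd, nondecreasing and $1$-Lipschitz.
So each of the $p-n$ linear factors of $J$, and each of the $n$ factors of the Jacobian, contributes $\log(1-t^2c^2)\ge-2t^2$ for some $c\in[0,1]$.
Since $\|\chi(y)\|^2\le16p$, we obtain
\[
t\,\E\langle\chi(y),\Delta\rangle\le H+18pt^2+4\kappa|t|\sqrt p .
\]
Take $t=\pm\min(1/2,\sqrt{H/p})$, or let $t\to0$ from either side if $H=0$.
\end{proof}

\begin{lemma}\label{lem:b}
$\sqrt m\,\E\big[1_\Gd\sum_i\min(b_i,\sqrt m)\big]\lesssim R^*+\sqrt{pH}+H\log m+m^{-7}$.
\end{lemma}
\begin{proof}
Let $I=\{i:y_i>4\sqrt m\}$.
The $b_i$ are nonnegative and nonincreasing, and on $\Gd$ we have $y_i\ge\sqrt m/4$ for $i\le n'$.
Hence
\[
1_\Gd\sqrt m\sum_i\min(b_i,\sqrt m)\le2m|I|+8\sum_{i\notin I}y_ib_i .
\]
On $\Gd$, each $i\in I$ has $|\xi_i|\ge\sqrt m$.
Thus $m\,\E|I|\le\sqrt m\,\E\Psi+m^{-18}$.
For the remaining sum, write
\[
\sum_{i\notin I}y_ib_i=\langle\chi(y),\Delta\rangle+\sum_{i\notin I}y_i\xi_i-4\sqrt m\sum_{i\in I}\Delta_i .
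\]
The first term is handled by Lemma \ref{lem:dilate}.
The third is $O(m|I|+L\log m)$ by \eqref{eq:crude}.
By Proposition \ref{prop:basic}, the second has the same expectation as $\sum_{i\notin I}y_i|\xi_i|\tanh(y_i|\xi_i|)$.
On $\Gd$ we have $|\xi_i|\le7\sqrt m$ for $i\notin I$, so this sum is at most $28\sqrt m\,\Psi$.
It is always at most $4n\sqrt m\,(4\sqrt m+\|Z\|_\op)$, so the complement of $\Gd$ contributes $O(m^{-8})$ by the Cauchy--Schwarz inequality.
Lemma \ref{lem:xi} and \eqref{eq:EL} complete the proof.
\end{proof}

\subsection{Complete Result}

Use \eqref{eq:fine} on $\Gd$ and \eqref{eq:crude} on its complement.
This gives
\[
\E\|\Delta\|^2\lesssim\E\Big[1_\Gd\sum_i\min(\Delta_i^2,\epsilon^2m)\Big]+\gamma^{-7}\,\E L+m^{-18}.
\]
For $m\ge m_0$ we have $1/m\le\epsilon\le1$, and therefore
\[
\min(\Delta_i^2,\epsilon^2m)\le2\min(\xi_i^2,\epsilon^2m)+2\min(b_i^2,\epsilon^2m)
\le2\epsilon\sqrt m\,\big(\psi(\xi_i)+\min(b_i,\sqrt m)\big).
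\]
Lemmas \ref{lem:xi} and \ref{lem:b}, together with \eqref{eq:EL}, now yield
\[
\E\|\Delta\|^2\lesssim\gamma^{1/3}\big(R^*+\sqrt{pH}\big)+\gamma^{-7}H+m^{-5}.
\]
Since $\gamma=m^{-1/40}$, this is Theorem \ref{thm:general}. \qed

\section{Calibration Proof}\label{app:cal}

Let $T$ be the expected trace of the posterior covariance under the independent spectrum prior.
This trace is the divergence of the vector field $\delta$.
It is nonnegative and $\delta$ is square integrable, so Stein's identity holds by a cutoff and monotone convergence.
In the notation of Appendix \ref{app:general}, it gives $T=\E\langle b,y-\xi\rangle$.
In the same way $R^*=\E\langle a,y-\xi\rangle$.
Since $a=\E[\xi\mid y]$,
\[
T-R^*=\E\langle\Delta,\chi(y)\rangle+\E\langle b-a,\;y-\chi(y)-\xi\rangle .
\]
By Lemma \ref{lem:dilate} and the last bound of Proposition \ref{prop:kl}, the first term is $O(\sqrt{pr\log m}+m^{-3})$.

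For the second term, consider the coordinates of $y-\chi(y)-\xi$.
Each has modulus at most $4\sqrt m+\|Z\|_\op$.
Coordinate $i$ equals $-\xi_i$ if $i\notin I$, while on $\Gd$ we have $|\xi_i|\ge\sqrt m$ for $i\in I$.
So on $\Gd$ its square is $O(\sqrt m\,\psi(\xi_i))$.
Lemma \ref{lem:xi} then gives $\E\|y-\chi(y)-\xi\|^2\lesssim R^*+m^{-7}$.
Also, by \eqref{eq:order} and \eqref{eq:excess},
\[
\E\|b-a\|^2=R(\delta,\Theta)-R^*\lesssim m^{-1/150}(R^*+m^{-3}).
\]
By the Cauchy--Schwarz inequality, the second term is $O(m^{-1/300}(R^*+m^{-3}))$.
The last display also allows us to replace $R^*$ by $R(\delta,\Theta)$, which proves Theorem \ref{thm:cal}. \qed

\end{document}
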